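# Limits of Specification-Guided Abstraction Refinement for Mixed Monotone Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case number of cells that an Interval-valued Markov Chain abstraction needs in order to verify an ω-regular property, as a function of the size of its automaton. We consider smooth mixed monotone systems, saturated on an $n$-dimensional box, with rectangular labels and independent additive disturbances that have smooth positive densities. We assume that, at some point, every coordinate influences the law of the labels. For each such system and each large $m$, we construct a property with an $m$-state deterministic Rabin automaton for which every rectangular partition needs $\Omega((m/\varepsilon)^n)$ cells to give a satisfaction interval of width $\varepsilon\le 1/2$. Conversely, one uniform partition with $O((m/\varepsilon)^n)$ cells suffices for all $m$-state automata, however long they take to reach a verdict. In the worst case, guidance by the specification therefore saves only a system-dependent constant factor. The lower bound persists when each automaton state has its own rectangular partition, and under an observability condition it holds for a single partition with cells of any shape. The hard property is an LTL formula of length $O(\log m)$.

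## I. Introduction

Finite abstractions turn questions about continuous-state stochastic systems into questions about finite Markov models. In an *Interval-valued Markov Chain* (IMC) abstraction, the states are the cells of a partition, and each transition carries an interval of probabilities [2]. Dutreix and Coogan [1] construct IMCs efficiently for mixed monotone dynamics. They bound the probability of an ω-regular property through a product with a Rabin automaton, and they refine the cells that appear to matter for that property. Their examples suggest that grids chosen without regard to the specification are wasteful. They do not quantify how much any guided refinement can save, or how the number of cells must grow with the specification.

Existing error estimates do not answer these questions. Bounds for bounded-time properties grow with the horizon [3], [4]. Unbounded reachability can be truncated at a horizon determined by the absorption time [5], but in a product with an $m$-state automaton this time can be exponential in $m$. Meng and Liu [6] prove completeness up to a perturbation of the dynamics. Gracia and Lahijanian [7] give a condition for convergence over finite horizons.

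The closest horizon-free estimate is due to Solan [8] and Chatterjee [9]. For a chain with $M$ states, a relative perturbation $\eta$ of the transitions changes the probability of a parity condition by at most $(1+\eta)^{2M}-1$. A uniform partition with $N$ cells has $M=Nm$ and $\eta$ of order $N^{-1/n}$, so this estimate does not tend to zero under refinement.

We show that the correct quantity is $mN^{-1/n}$. Our setting is that of [1], with continuously differentiable dynamics, a Lipschitz decomposition function, saturation at the boundary, and disturbances with positive continuously differentiable densities. Gaussian disturbances qualify. The truncated disturbances in the case study of [1] do not.

The main contribution is a lower bound for *every* such system in which all coordinates influence the labels at some point. We construct an $m$-state property whose probability is bounded away from 0 and 1. For any rectangular partition with $N$ cells, its satisfaction interval has width at least $cmN^{-1/n}$ on the log-odds scale. The second contribution is a matching upper bound for uniform partitions and all $m$-state automata. To our knowledge, neither bound was known. The third contribution concerns the refinement procedure of [1]: with a fixed path cutoff, and with specifications that read the initial label, it can fail to terminate on instances that a uniform partition decides. These lower bounds concern the worst case, and particular specifications may still benefit greatly from guidance.

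The construction adapts an idea of Hellman and Cover [10], who showed that a finite automaton can amplify a small bias by waiting for rare runs. Here the bias must be extracted from an arbitrary partition of a given system. The upper bound uses the discrete local time of a martingale. A related potential argument for branching programs appears in [11].

Sections II and III fix notation and pose the problem. Sections IV and V give the upper and lower bounds. Section VI draws the consequences for refinement, Section VII treats an example, and Section VIII concludes.

## II. Preliminaries

A *Deterministic Rabin Automaton* (DRA) is written $\mathcal A=(S,\Sigma,\delta,s_0,Acc)$. See [12] for its semantics and for *Linear Temporal Logic* (LTL). In measuring the length of a formula, we allow $\leftrightarrow$ as a connective.

An IMC has finitely many states and transition bounds $\check T\le\hat T$. An *adversary* chooses, after each finite path, a distribution of the next state that respects these bounds. The infimum and supremum over adversaries of the probability of a property are denoted by $\check P$ and $\hat P$.

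We write $|\cdot|$ for the maximum norm, $\operatorname{osc}f=\sup f-\inf f$, and $\operatorname{logit}p=\log\frac p{1-p}$. The letters $c,C$ denote positive constants that depend only on the system and its labeling, and that may change from line to line. The same dependence is allowed in the word "large".

## III. Problem Formulation

On $D=[0,1]^n$, consider
$$x[t+1]=\operatorname{sat}\big(\mathcal F(x[t])+w[t]\big),\tag{1}$$
where sat projects each coordinate onto $[0,1]$ and the $w[t]$ are independent and identically distributed. The following assumptions hold throughout.

**Assumption 1.** The map $\mathcal F$ is $C^1$ and has a Lipschitz decomposition function $g$. That is, $g(x,x)=\mathcal F(x)$, and $g$ is nondecreasing in its first argument and nonincreasing in its second.

**Assumption 2.** The components of $w[t]$ are independent and have positive $C^1$ densities on $\mathbb R$.

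**Assumption 3.** The labeling $L:D\to\Sigma$ is onto, $|\Sigma|\ge2$, and $L$ is constant on the cells of a finite rectangular partition $P_0$.

A *partition* always consists of finitely many Borel sets on which $L$ is constant. It is *rectangular* if its cells are products of nondegenerate intervals. A *uniform* partition divides each side of each cell of $P_0$ into the same number of equal parts.

Let $p_\Psi(x)$ be the probability that $L(x[0])L(x[1])\cdots$ satisfies $\Psi$ when $x[0]=x$. In [1] the word starts at time 1. Only Corollary 2 depends on this difference.

Let $K$ be the transition kernel of (1). The law of $\operatorname{sat}(z+w)$ has a density $\pi(z,y)$ with respect to $(\mathrm{Leb}+\delta_0+\delta_1)^{\otimes n}$. Its factors are disturbance densities and tail probabilities. For $z$ in a compact box containing $g(D\times D)$, this density is bounded above and away from zero, and is $C^1$ in $z$ with bounded gradient. The next fact follows.

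**Fact 1.** There are $\kappa>1$ and $p_*>0$ such that, for all $x,x'\in D$ and bounded Borel $f$:

- (a) $K(x,\cdot)\le\kappa K(x',\cdot)$, and hence $\operatorname{osc}Kf\le(1-1/\kappa)\operatorname{osc}f$.
- (b) $Kf$ is $C^1$, with Lipschitz constant at most $C\sup|f|$.
- (c) In the interior of $D$, $K(x,\cdot)$ has a density between $c$ and $C$. Each label has probability in $[p_*,1-p_*]$.

**Definition 1 (IMC Abstraction).** An IMC on a partition $P$ is an *abstraction* of (1) if $\check T(Q,Q')\le K(x,Q')\le\hat T(Q,Q')$ for all $Q,Q'\in P$ and $x\in Q$.

For a rectangular cell $Q$ with extreme corners $\underline x\le\overline x$, put $Z(Q)=[g(\underline x,\overline x),g(\overline x,\underline x)]$. The *mixed monotone abstraction* takes $\check T(Q,Q')$ and $\hat T(Q,Q')$ to be the minimum and maximum of $\Pr(\operatorname{sat}(z+w)\in Q')$ over $z\in Z(Q)$. These are the bounds of [1, Proposition 2], with saturation taken into account.

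A natural way to improve on [1] is to refine separately for each automaton state. Our lower bound allows this.

**Definition 2 (Product Abstraction).** Let each state $s$ of a DRA have a partition $P_s$. A *product abstraction* is an IMC on the pairs $\langle Q,s\rangle$ with $Q\in P_s$. If $s'=\delta(s,L(Q'))$, its interval from $\langle Q,s\rangle$ to $\langle Q',s'\rangle$ contains $K(x,Q')$ for all $x\in Q$. Otherwise that interval is $\{0\}$.

An initial point $x$ corresponds to the pair with $s=\delta(s_0,L(x))$ and $x\in Q$. We write $\check P(x),\hat P(x)$ for the acceptance bounds there. The product of an IMC abstraction with the DRA is the special case $P_s=P$.

A coordinate that has no effect on the labels need not be partitioned, so the lower bound requires a nondegeneracy condition. For $E\subseteq\Sigma^G$, define
$$K_Ef(x)=\mathbb E_x\big[\mathbf 1\{L(x[1])\cdots L(x[G])\in E\}\,f(x[G])\big],\qquad p_E=K_E1 .$$
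We identify a word with the corresponding singleton.

**Definition 3 (Visibility and Observability).** Let $x^*$ be an interior point of a cell of $P_0$. The system is *visible* at $x^*$ if, for each $i$, some finite word $u$ has $\partial_ip_u(x^*)\ne0$. It is *observable* at $x^*$ if the gradients $\nabla p_u(x^*)$ span $\mathbb R^n$.

**Problem:** *Find the least $N$ such that every property with an $m$-state DRA has an abstraction, on at most $N$ cells chosen for that property, with $\hat P-\check P\le\varepsilon$ everywhere.*

## IV. Accuracy of Specification-Free Abstractions

We first show that the number of states in the estimate of [8], [9] can be replaced by the number of classes of comparable rows. The proofs for this section are in Appendix A.

**Proposition 1.** *Let the states of a labeled IMC be divided into $J$ classes. Suppose that $\hat T\le(1+\eta)\check T$, and that $\hat T(Q,\cdot)\le\theta\check T(Q',\cdot)$ whenever $Q,Q'$ are in the same class. For every $m$-state DRA and every initial state, either $\check P=\hat P\in\{0,1\}$ or*
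$$\operatorname{logit}\hat P-\operatorname{logit}\check P\le2\theta^2Jm\eta .$$

Under refinement, $\eta$ shrinks while $J$ and $\theta$ stay bounded.

**Theorem 1.** *Under Assumptions 1–3, consider the mixed monotone abstraction on a rectangular partition whose cells have diameter at most $h$. For every $m$-state DRA and every $x\in D$, either $\check P(x)=\hat P(x)\in\{0,1\}$ or*
$$\operatorname{logit}\hat P(x)-\operatorname{logit}\check P(x)\le Cmh .$$
*In particular, $\hat P(x)-\check P(x)\le Cmh$.*

For a probability threshold $p_{sat}$, the cell of $x$ is therefore decided whenever $|p_\Psi(x)-p_{sat}|>Cmh$. Neither a horizon nor an absorption time appears in this condition.

## V. A Lower Bound for All Refinements

Fix a point $x^*$ at which the system is visible. The lemmas of this section are proved in Appendix B.

### A. Construction of the Specification

We begin with tests on the labels whose success probability depends on the current point, whatever is required after the test.

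**Lemma 1.** *There are integers $G,d\ge1$, nonempty sets $E_0,\dots,E_n\subseteq\Sigma^G$, and a closed cube $B$ centered at $x^*$ and interior to a cell of $P_0$, with the following property. For any Borel functions $f_j:D\to(0,1]$, put $\varphi_j=K_{E_j}K^df_j$ and $\bar\varphi_j=\varphi_j/\sup\varphi_j$.*

- *(a) If $x,y$ are independent and uniform in a box contained in $B$, then $\mathbb E|\bar\varphi_0(x)-\bar\varphi_0(y)|\ge c\,\mathbb E|x-y|$.*
- *(b) If the system is observable at $x^*$, then $\sum_{j=1}^n|\bar\varphi_j(x)-\bar\varphi_j(y)|\ge c|x-y|$ for all $x,y\in B$.*

Let $b_*$ be the label of $B$, and fix distinct letters $a,b$. The *slot* of type $j$ is the set of words $b\,b_*E_j\Sigma^d$. Let $W$ be the concatenation of the slots of types $0,\dots,n$, and let $H$ be the length of its words. Define the *blocks*
$$\Gamma_z=a^H\,W\,b\,z\,b,\qquad z\in\{a,b\}.$$
In a concatenation of blocks, $a^H$ occurs only at the start of a block, and $a^{H+1}$ does not occur.

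Identify $\{a,b\}$ with $\mathbb F_2$. For each $k\ge2$ there is a sequence $z_1,\dots,z_R$, with $R=2^k+k-2$, that obeys a linear recurrence of order $k$ and whose $2^k-1$ windows of length $k$ are distinct. This is a maximal-length shift register sequence [13]. Put
$$U=b\,\Gamma_{z_1}\cdots\Gamma_{z_R}.$$
Call $a^{H+1}b$ the *header*. An *occurrence* is a factor in $a^{H+1}b\,\sigma\,U$ with $\sigma\in\Sigma$. The specification is:

> There is an occurrence, and the first one has $\sigma=a$.

Its automaton records the current number of consecutive letters $a$, capped at $H+1$. It is *idle* until it reads a header, and then starts a *trial*. In a trial it records whether the next letter $\sigma$ equals $a$, and checks the following letters against $U$. For this it stores its position in $U$ and, while inside a test $E_j$, the letters of that test. If the letters cease to form a prefix of a word of $U$, the trial fails and the automaton becomes idle. If the trial succeeds, the automaton enters an accepting or rejecting sink according to $\sigma$.

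**Lemma 2.** *This automaton recognizes the specification and has at most $CR$ states. The specification is also defined by an LTL formula of length at most $Ck$.*

The shift register serves only to make the formula short, in the manner of the succinct encodings in [14].

For large $m$, take the largest $k$ for which the automaton has at most $m$ states, and add unreachable states to obtain exactly $m$. Call the result $\mathcal A_m$ and its property $\Psi_m$. Then $cm\le R\le m$.

Let $V(x,s)$ be the true acceptance probability from point $x$ and automaton state $s$. The *midpoint* of a trial is the end of block $\lfloor R/2\rfloor$. Let $q(x)$ be the probability of completing a trial from its midpoint at $x$. By Fact 1(a), $q\ge\bar q/\kappa$, where $\bar q=\sup q$.

**Lemma 3.** *For idle $s$, we have $p_*/\kappa\le V(x,s)\le1-p_*/\kappa$. For large $m$, the oscillation $\xi$ of $V$ over all $x$ and all idle $s$ satisfies $\xi\le e^{-cm}\bar q$.*

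### B. Satisfiability Bounds in an Arbitrary Abstraction

An abstraction cannot detect a move within a cell. A *relocated process* draws $x'$ from $K(x,\cdot)$, updates the automaton to $s'=\delta(s,L(x'))$, and may then move $x'$ within its cell of $P_{s'}$.

**Lemma 4.** *The acceptance probability of a relocated process started at $x$ lies in $[\check P(x),\hat P(x)]$.*

**Theorem 2.** *Let Assumptions 1–3 hold, let the system be visible at $x^*$, and let $m$ be large. Consider either*

- *(a) a product abstraction for $\mathcal A_m$ with rectangular partitions, having on average $N$ cells per automaton state, or*
- *(b) if the system is observable at $x^*$, an IMC abstraction with $N$ cells of any shape.*

*For every $x\in D$, the probability $v=p_{\Psi_m}(x)$ lies in $[p_*/\kappa,1-p_*/\kappa]$, and*
$$\operatorname{logit}\check P(x)\le\operatorname{logit}v-cmN^{-1/n},\qquad
\operatorname{logit}\hat P(x)\ge\operatorname{logit}v+cmN^{-1/n}.$$
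*The same holds if $N$ counts only the cells that meet $B$.*

*Proof.* The automaton is idle after its first letter, so Lemma 3 gives the range of $v$. We count only the cells that meet $B$, and construct a relocated process that favors trials with $\sigma=a$.

*Step 1: the room available for relocation.* Among the slots after the midpoint, let $I$ consist of those of type 0 in case (a), and those of types $1,\dots,n$ in case (b). Then $cm\le|I|\le Cm$. For $i\in I$, let $s_i$ be the automaton state just after the letter $b_*$ of slot $i$, in a trial with $\sigma=a$. These states are distinct. Define
$$\langle f\rangle_i=\sum_{Q\in P_{s_i}}\frac1{\operatorname{vol}(Q\cap B)}\iint_{(Q\cap B)^2}f(x,y)\,dx\,dy,$$
omitting null intersections. Put $\rho_i=\langle|x-y|\rangle_i$ and $\rho=\sum_{i\in I}\rho_i$.

A cube of volume $\nu/2$ misses at least half of any set of volume $\nu$. Two independent uniform points of such a set therefore have mean distance at least $\nu^{1/n}/8$. If $N_i$ cells of $P_{s_i}$ meet $B$, convexity gives
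$$\rho_i\ge\tfrac18\sum_Q\operatorname{vol}(Q\cap B)^{1+1/n}\ge cN_i^{-1/n}.$$
Since $\sum_iN_i\le mN$, a second use of convexity gives
$$\rho\ge cmN^{-1/n}.\tag{2}$$

*Step 2: raising the completion probability.* We define the relocations from the last slot backward. Let $\varphi_i(x)$ be the probability of completing the trial from $(x,s_i)$ when only the later relocations are used. On arriving in $s_i$ at a point $x\in Q\cap B$, where this intersection has positive volume, draw $y$ uniformly from $Q\cap B$. Move to $y$ if $\varphi_i(y)>\varphi_i(x)$. Denote this relocation kernel by $M_i$.

Put $\gamma_i=\langle|\bar\varphi_i(x)-\bar\varphi_i(y)|\rangle_i\le1$, where $\bar\varphi_i=\varphi_i/\sup\varphi_i$. By Fact 1(c) and symmetry in $x,y$,
$$K_{b_*}M_i\varphi_i\ge K_{b_*}\varphi_i+c\big\langle(\varphi_i(y)-\varphi_i(x))_+\big\rangle_i
\ge(1+c\gamma_i)K_{b_*}\varphi_i .\tag{3}$$
No further relocation occurs in the rest of slot $i$, so $\varphi_i$ has the form required by Lemma 1. In case (a), apply Lemma 1(a) to each box $Q\cap B$. In case (b), apply Lemma 1(b) to the $n$ chosen slots of each block, which share one partition. In both cases $\sum_i\gamma_i\ge c\rho$.

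Let $q^+$ be the completion probability from the midpoint with all relocations in use. Applying (3) to the slots in turn yields
$$q^+\ge\prod_{i\in I}(1+c\gamma_i)\,q\ge e^{c_1\rho}q\tag{4}$$
for a constant $c_1>0$.

*Step 3: the effect on later trials.* Call the part of a trial with $\sigma=a$ that follows its midpoint an *attempt*. Let $V_{\rm end}$ be the value of $V$ when the attempt ends. For an attempt started at $x$, the true dynamics give
$$\mathbb EV_{\rm end}=v+(1-v)q(x)+e(x),\qquad e(x)=\mathbb E\big[(V_{\rm end}-v)\mathbf 1_{\rm failure}\big].$$
This expectation equals the value of $V$ at the start of the attempt. With relocations, the displayed formula holds with $q^+$ and a corresponding term $e^+$.

Let $e_i(x)$ be the true expectation of $(V_{\rm end}-v)\mathbf 1_{\rm failure}$ from $(x,s_i)$. A failure ends in an idle state, so $e_i=Kf$ for some $f$ with $|f|\le\xi$. By Fact 1(b), $e_i$ is $C\xi$-Lipschitz.

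The true conditional expectation of $(V_{\rm end}-v)\mathbf 1_{\rm failure}$ is preserved in mean by each step of $K$. Thus $e^+-e$ is the expected sum of the changes in $e_i$ caused by relocations. By Fact 1(c), the expected displacement at slot $i$ is at most $C\rho_i$. Hence
$$|e^+-e|\le C\xi\rho .$$
On the other hand, (4) gives $q^+-q\ge c_1\rho\bar q/\kappa$. By Lemma 3, there is a constant $c_2>0$ such that, for large $m$,
$$|e^+-e|\le e^{-c_2m}(1-v)(q^+-q).$$
Using (4) again, the expected increase of $V$ over an attempt is at least
$$(1-v)(1-e^{-c_2m})(1-e^{-c_1\rho})\,q^+(x).$$

Set $\lambda=c_3mN^{-1/n}$. By (2) and $N\ge1$, we can choose $c_3>0$ so that $2\lambda\le c_1\rho$ and $e^{-c_2m}\le e^{-\lambda}/2$ for large $m$. Since $(1-z/2)(1-z^2)\ge1-z$ on $[0,1]$, the expected increase is at least
$$(1-v)(1-e^{-\lambda})\,q^+(x).\tag{5}$$

*Step 4: summing over attempts.* Each label always has conditional probability at least $p_*$, so the relocated process reaches a sink in finite expected time. Let $A$ be its acceptance probability. Outside attempts, $V$ evolves as a martingale, so the increases over attempts have total expectation $A-v$.

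Acceptance occurs exactly when an attempt succeeds, and at most one does. The sum of $q^+$ over the starting points of all attempts therefore has expectation $A$. By (5),
$$A-v\ge(1-v)(1-e^{-\lambda})A .$$
This rearranges to $A(1-v)\ge e^\lambda v(1-A)$. Lemma 4 now gives the bound on $\hat P$.

For $\check P$, repeat the argument for trials with $\sigma\ne a$, with $1-V$ in place of $V$. ∎

The proof uses only the soundness of the abstraction. Tighter reachable sets, or even exact transition bounds, cannot avoid it.

## VI. State-Space Refinement

Theorems 1 and 2 solve the Problem up to constant factors.

**Corollary 1.** *Let Assumptions 1–3 hold and let the system be visible at some point. Let $m$ be large and $0<\varepsilon\le1/2$.*

1. *One uniform partition with at most $C(m/\varepsilon)^n$ cells gives $\hat P-\check P\le\varepsilon$ everywhere, for all $m$-state DRAs.*
2. *A rectangular IMC abstraction that achieves this width for $\Psi_m$, even at one initial point, has at least $c(m/\varepsilon)^n$ cells. For observable systems, this holds for cells of any shape.*
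3. *A rectangular product abstraction for $\mathcal A_m$ that achieves this width has at least $cm^{n+1}/\varepsilon^n$ states.*
4. *For each large $r$, some LTL formula of length at most $r$ requires at least $2^{cr}\varepsilon^{-n}$ rectangular cells.*

*Proof.* Item 1 follows from Theorem 1. Put $\lambda=cmN^{-1/n}$ as in Theorem 2. The interval with log-odds endpoints $\operatorname{logit}v\pm\lambda$ has length at least $c\min(1,\lambda)$. Its length tends to 1 as $\lambda\to\infty$, uniformly over the possible values of $v$. A width of at most $\varepsilon\le1/2$ therefore forces $\lambda\le C\varepsilon$, which gives items 2 and 3. Item 4 follows from item 2 and Lemma 2. ∎

There is thus a threshold at $N$ of order $m^n$. If $N/m^n\to\infty$, a uniform partition is asymptotically exact for all $m$-state properties. If $N/m^n\to0$, the intervals for $\Psi_m$ tend to $[0,1]$ on every rectangular partition. For any fixed $p_{sat}\in(0,1)$, the whole domain is then eventually undecided.

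We next consider the particular procedure of [1, Section VI]. It scores cells by exploring paths that start in undecided cells, and abandons a path once its probability falls below a cutoff $p_{stop}\in(0,1)$. Cells whose scores exceed a positive threshold are halved along a longest side.

**Corollary 2.** *Let Assumptions 1–3 hold, let the system be visible at some point, and let words begin with $L(x[0])$. For every $p_{stop}$ and every $m\ge Cp_{stop}^{-1/n}$, there are a property with an $(m+2)$-state DRA and a threshold $p_{sat}$ such that:*

- *a uniform partition with at most $Cm^n$ cells leaves no cell undecided;*
- *the procedure of [1], started from $P_0$ with the mixed monotone abstraction, leaves volume at least $c$ undecided at every iteration.*

*Proof.* Take the property "$L(x[0])\ne b_*$ and $\Psi_m$", with $p_{sat}=p_*/(2\kappa)$. Every true probability is either 0 or at least $2p_{sat}$, so Theorem 1 gives the first claim.

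Cells labeled $b_*$ have interval $\{0\}$ and are decided. All lower transition bounds are positive, so there are no potential components in the sense of [1]. A decided cell $Q$ can therefore receive a score only if $\hat T(Q',Q)\ge p_{stop}$ for some $Q'$.

Suppose that such a cell meets $B$. If it lies in the interior of $D$, then $\operatorname{vol}Q\ge cp_{stop}$. Otherwise its diameter is at least the distance from $B$ to $\partial D$. Halving longest sides produces only finitely many such boxes from $P_0$, so in this case $\operatorname{vol}Q\ge c$.

Every cell meeting $B$ is an initial cell or half of a scored cell meeting $B$. Hence at most $C/p_{stop}$ cells meet $B$ at any iteration. By Theorem 2, for $m\ge Cp_{stop}^{-1/n}$, the threshold lies strictly inside the interval of every cell not labeled $b_*$. ∎

## VII. Case Study

We check the hypotheses for the bistable switch of [1], whose update map is
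$$\mathcal F_1(x)=0.935x_1+0.05x_2,\qquad \mathcal F_2(x)=0.9875x_2+0.05\frac{x_1^2}{1+x_1^2}.$$
Take any box in the nonnegative quadrant as the domain, and replace the truncated disturbances by independent Gaussian ones. The map is monotone, so $g(x,y)=\mathcal F(x)$ is a decomposition function.

Suppose that the label records whether $x_1$ exceeds an interior threshold. The probability of this event at the next step is a function of $\mathcal F_1(x)$ with positive derivative. Both partial derivatives are nonzero, so the system is visible.

If the label also records an interior threshold on $x_2$, the gradients of the two probabilities are positive multiples of the rows of the Jacobian of $\mathcal F$. Its determinant is at least $0.935\cdot0.9875-0.05^2>0$, so the system is observable.

With these two propositions, the worst-case number of cells for $m$-state properties is $\Theta(m^2/\varepsilon^2)$, whatever their shape. For $\mathcal A_m$, the smallest rectangular product abstraction of width $\varepsilon$ has $\Theta(m^3/\varepsilon^2)$ states.

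## VIII. Conclusion

For visible mixed monotone systems satisfying Assumptions 1–3, the worst-case size of a rectangular IMC abstraction is $\Theta((m/\varepsilon)^n)$. Besides multiplying the size of the product by $m$, the automaton can force a resolution $m$ times finer along every axis. A uniform partition attains this rate, and no refinement rule improves it. The constants depend on the system, and disturbances of bounded support are outside these results.

## Appendix A: Proofs of Section IV

### A. Proof of Proposition 1

Each transition is either impossible or has a positive lower bound. All Markov chains induced by the product IMC thus have the same graph. Under any adversary, a path almost surely enters a bottom strongly connected component of this graph and visits all its states infinitely often. Acceptance is therefore a reachability problem, as in [15].

Taking the vertices of each polytope of feasible rows as actions gives a finite Markov decision process. Its extremal reachability probabilities are attained by memoryless adversaries [12, Section 10.6]. Let $T_0$ and $T_1$ be minimizing and maximizing product chains, and put $T_\tau=(1-\tau)T_0+\tau T_1$.

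Let $V$ be the acceptance probability under $T_\tau$, and $v$ its value at the initial state. If $v\in\{0,1\}$ for one $\tau$, the common graph gives the same value for all $\tau$. Otherwise, let $(X_t)$ be the chain with matrix $T_\tau$. Differentiating the linear equations for $V$ on the transient states gives
$$\frac{dv}{d\tau}=\mathbb E\sum_{t\ge0}\big((T_1-T_0)V\big)(X_t).\tag{6}$$

For a level $\alpha\in\mathbb R$, put $u_\pm=T_\tau(V-\alpha)_\pm$. Since $V-\alpha=u_+-u_-$,
$$\Delta_\alpha:=T_\tau|V-\alpha|-|V-\alpha|=2\min(u_+,u_-)\ge0 .$$
The martingale $V(X_t)$ converges to a variable $V_\infty\in\{0,1\}$ of mean $v$. Telescoping gives
$$\mathbb E\sum_{t\ge0}\Delta_\alpha(X_t)=\mathbb E|V_\infty-\alpha|-|v-\alpha|\le\mathbb E|V_\infty-v|=2v(1-v).\tag{7}$$

Choose a representative $Q_j$ of each class. For each automaton state $s$, consider the level $\alpha=\alpha_{j,s}=V(\langle Q_j,s\rangle)$. At $\langle Q_j,s\rangle$, the functions $u_+$ and $u_-$ have a common value $u$.

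For $Q$ in class $j$, the rows of $\langle Q,s\rangle$ and $\langle Q_j,s\rangle$ have the same successors and agree within a factor $\theta$. At $\langle Q,s\rangle$, both $u_+$ and $u_-$ thus lie in $[u/\theta,\theta u]$. The rows of $T_1-T_0$ sum to zero, and $|T_1-T_0|\le\eta T_\tau$ entrywise. Hence, at $\langle Q,s\rangle$,
$$|(T_1-T_0)V|\le\eta(u_++u_-)\le2\eta\theta u\le\eta\theta^2\Delta_{\alpha_{j,s}} .$$

There are at most $Jm$ levels. By (6) and (7), $|dv/d\tau|\le2\theta^2Jm\eta\,v(1-v)$. Divide by $v(1-v)$ and integrate over $[0,1]$. ∎

### B. Proof of Theorem 1

If a cell $Q$ lies in a box $Q^*\subseteq D$, monotonicity of $g$ gives $Z(Q)\subseteq Z(Q^*)$. Both $g$ and $\log\pi(\cdot,y)$ are Lipschitz, the latter uniformly in $y$. There is thus a constant $\Lambda\ge1$ such that
$$\hat T(Q,\cdot)\le e^{\Lambda\operatorname{diam}Q^*}\check T(Q',\cdot)\qquad\text{for all cells }Q,Q'\subseteq Q^*.$$
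We may assume $h\le1$. Apply Proposition 1 with $J=1$, $\theta=e^\Lambda$ and $\eta=e^{\Lambda h}-1\le e^\Lambda h$. The bound on $\hat P-\check P$ follows because the derivative of logit is at least 4. ∎

When $h\le1/\Lambda$, the constant can be made polynomial in $\Lambda$. Group the cells according to which of $\lceil\Lambda\rceil^n$ equal cubes contains their least corner. Then $\theta=e^2$ and $\eta\le2\Lambda h$, which gives $C=4e^4\lceil\Lambda\rceil^{n+1}$.

## Appendix B: Proofs of Section V

### A. Proof of Lemma 1

The probability of a word is the sum of the probabilities of its extensions to any greater length. By visibility, there is thus a length $G_0$ such that each vector $(\partial_ip_u(x^*))_{u\in\Sigma^{G_0}}$ is nonzero. Avoiding $n$ hyperplanes, choose weights $\alpha_u\in(0,1)$ such that $\sum_u\alpha_u\nabla p_u(x^*)$ has no zero coordinate.

We approximate these weights by events in later labels. Each word of length $r$ has probability at most $(1-p_*)^r$, so there are sets $A_u\subseteq\Sigma^r$ with
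$$|K^rp_{A_u}(x^*)-\alpha_u|\le(1-p_*)^r .$$
By Fact 1(a), $K^rp_{A_u}\to\alpha_u$ uniformly as $r\to\infty$. The set $E_0=\bigcup_uu\Sigma^rA_u$ has $p_{E_0}=\sum_uK_uK^rp_{A_u}$. By Fact 1(b), $\nabla p_{E_0}(x^*)$ has no zero coordinate for large $r$.

In the observable case, let $E_1,\dots,E_n$ be words with linearly independent gradients at $x^*$. Otherwise set them equal to $E_0$. Append unconstrained letters to give all the sets one length $G$.

Put $\mu_j=\inf K^df_j>0$. Fact 1(a) gives
$$K^df_j=\mu_j(1+\zeta_j),\qquad0\le\zeta_j\le\kappa(1-1/\kappa)^{d-1}.$$
Thus $\psi_j:=\varphi_j/\mu_j=p_{E_j}+K_{E_j}\zeta_j$. By taking $d$ large and $B$ small, we make $\sup\psi_j\le2$ and bring $\nabla\psi_j$ arbitrarily close to $\nabla p_{E_j}(x^*)$ throughout $B$. These choices do not depend on $f_j$. Differences of $\bar\varphi_j$ are then at least half as large as those of $\psi_j$, and (b) follows from linear independence.

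For (a), each $\partial_i\psi_0$ has constant sign and magnitude at least $c$ on $B$. The coordinates of a uniform point of a box are independent. Conditioning on $x_i,y_i$ and applying Jensen's inequality therefore gives
$$\mathbb E|\psi_0(x)-\psi_0(y)|\ge c\,\mathbb E|x_i-y_i| .$$
Average over $i$. ∎

### B. Proof of Lemma 2

No header can end during a trial, even on the letter that makes the trial fail. Its run $a^{H+1}$ would have to lie in $\sigma u$, with $u$ a prefix of a word of $U$, which is impossible. Thus every header starts a trial until a sink is reached, and the automaton detects the first occurrence. Apart from its position in $U$, it stores a bounded amount of information. It therefore has at most $CR$ states.

Let $\beta_z$ be a formula stating that a word of $\Gamma_z$ begins at the current position. It has constant length. Put $\beta=\beta_a\vee\beta_b$ and $Y=\bigcirc^{2H+3}$, so that $Y$ advances by one block. Within a concatenation of blocks, $\beta$ holds exactly at the starts of blocks.

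Let $\mathit{first}$ and $\mathit{last}$ state that the next $k$ blocks carry the first and last windows of $z_1\cdots z_R$, respectively. Let $\mathit{rec}$ be the conjunction of $Y^k\beta$ with the parity condition that the recurrence imposes on $\beta_b,Y\beta_b,\dots,Y^k\beta_b$. All three have length $O(k)$ if parity is expressed with $\leftrightarrow$ and the operators are nested, as in $\beta_{z_1}\wedge Y(\beta_{z_2}\wedge Y(\cdots))$. Set
$$\chi=\mathit{first}\wedge\big((\beta\to\mathit{rec})\ \mathsf U\ \mathit{last}\big).$$

Every word beginning with $\Gamma_{z_1}\cdots\Gamma_{z_R}$ satisfies $\chi$. Conversely, suppose that $\chi$ holds and that the first $i+k-1$ blocks are correct, where $1\le i<2^k-1$. Since the windows are distinct, $\mathit{last}$ fails at every position up to and including the start of block $i$. Hence $\mathit{rec}$ holds there, and block $i+k$ is correct. By induction, all $R$ blocks are correct.

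Let $\chi_\sigma$ state that $a^{H+1}b\sigma b$ is followed by a word satisfying $\chi$. The specification is $(\neg\bigvee_\sigma\chi_\sigma)\ \mathsf U\ \chi_a$. ∎

### C. Proof of Lemma 3

Condition on the start of a trial. It succeeds with probability at most $\sup p_U$. It succeeds with $\sigma=a$ with probability at least $p_*\inf p_U\ge(p_*/\kappa)\sup p_U$, and the same holds for $\sigma\ne a$. Almost surely exactly one trial succeeds, so summing over trials proves the first claim.

Now start two copies from any two points and idle states. By Fact 1(a), they can be coupled so that their points coincide from time $t_0$ onward, except with probability $(1-1/\kappa)^{t_0}$. When they coincide, they have the same occurrences among those whose header ends after time $t_0+H+1$. Their verdicts can then differ only if one copy has an earlier occurrence.

At least $R/2$ letters of $U$ before the midpoint are prescribed, so $p_U\le(1-p_*)^{R/2}\bar q$. A union bound gives
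$$\xi\le(1-1/\kappa)^{t_0}+2(t_0+H+1)(1-p_*)^{R/2}\bar q .$$
Since $\bar q\ge p_*^{(2H+3)R}$, taking $t_0=\lceil CR\rceil$ makes the first term no larger than the second. The claim follows from $cm\le R\le m$. ∎

### D. Proof of Lemma 4

Record the pair $\langle Q,s\rangle$ occupied at each time. Given a finite history of pairs, the current point lies in $Q$. The conditional law of the next pair is therefore an average of the distributions induced by $K(x,\cdot)$ with $x\in Q$. Each of these respects the transition intervals, and so does their average. These conditional laws define an adversary with the same distribution of paths. ∎

## References

[1] M. Dutreix and S. Coogan, "Specification-guided verification and abstraction refinement of mixed monotone stochastic systems," arXiv:1903.02191, 2019.

[2] M. Lahijanian, S. B. Andersson, and C. Belta, "Formal verification and synthesis for discrete-time stochastic systems," *IEEE Trans. Autom. Control*, vol. 60, no. 8, 2015.

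[3] A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini, "Approximate model checking of stochastic hybrid systems," *Eur. J. Control*, vol. 16, 2010.

[4] I. Tkachev and A. Abate, "Formula-free finite abstractions for linear temporal verification of stochastic hybrid systems," in *Proc. HSCC*, 2013.

[5] I. Tkachev and A. Abate, "Characterization and computation of infinite-horizon specifications over Markov processes," arXiv:1211.4346, 2012.

[6] Y. Meng and J. Liu, "Robustly complete finite-state abstractions for verification of stochastic systems," arXiv:2205.01854, 2022.

[7] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[8] E. Solan, "Continuity of the value of competitive Markov decision processes," *J. Theoret. Probab.*, vol. 16, 2003.

[9] K. Chatterjee, "Robustness of structurally equivalent concurrent parity games," arXiv:1107.2009, 2011.

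[10] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, 1970.

[11] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM J. Comput.*, vol. 43, no. 3, 2014.

[12] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[13] S. W. Golomb, *Shift Register Sequences*. Holden-Day, 1967.

[14] A. P. Sistla and E. M. Clarke, "The complexity of propositional linear temporal logics," *J. ACM*, vol. 32, no. 3, 1985.

[15] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, and A. Trivedi, "Automata-theoretic verification of interval Markov decision processes," arXiv:2609.21966, 2026.
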